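# THE DUALITY PROBLEM FOR M-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is M-convex if it remains quasiconvex after subtraction of any linear form from a prescribed set M. We study the duality of continuous M-convex functions on a convex body in $\mathbb R^n$, for arbitrary M. First, each such function is a uniform limit of polynomials P for which one exponential makes all the perturbations $P-p$, $p\in M$, convex. Hence it is a supremum of M-convex polynomials, and the M-convex envelope of a continuous function is given at interior points by a limit of linear programs. Second, for $n\ge2$, the class is generated under suprema by a family of M-convex functions of finite Vapnik–Chervonenkis dimension if and only if M is a singleton or forces convexity. In particular, for $n\ge 2$, robustly quasiconvex functions of a given radius have no semialgebraic conjugation with finitely many dual variables.

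**MSC 2020.** 26B25, 49N15, 41A29, 52A41.

**Keywords.** M-convexity, robustly quasiconvex function, generalized conjugation, convexification, Vapnik–Chervonenkis dimension.

## 1. INTRODUCTION

Crouzeix [7] observed that convexity of a function amounts to quasiconvexity of all its linear perturbations. Apetrii [2], [3] kept only the perturbations from a set M and obtained a scale of classes running from the quasiconvex functions to the convex ones. Both ends of this scale have a duality theory. Lower semicontinuous convex functions are suprema of affine functions, and lower semicontinuous quasiconvex functions are suprema of functions with a single step across a hyperplane (see [7], [13]). We ask what duality exists in between.

Throughout, $\mathbb R^n$ is identified with its dual, B is its closed unit ball, $M\subset\mathbb R^n$ is nonempty, and K is a *convex body*, that is, a compact convex set with nonempty interior. We write $f-p$ for $x\mapsto f(x)-\langle p,x\rangle$, and $D^2f(x)[h]$ for the second derivative in the direction h.

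A function f on a convex set, with values in $[-\infty,+\infty]$, is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$. It is *M-convex* if $f-p$ is quasiconvex for all $p\in M$. We reserve the symbol $\mathcal C(M)$ for the *continuous real-valued* M-convex functions on K.

The following rules will be used freely. The first three come from [2], [3], and the last is immediate from the definition.

**Proposition 1.** (i) *f is M-convex if and only if $f-\xi$ is $(M-\xi)$-convex.*

(ii) *A real-valued M-convex function is $\overline M$-convex.*

(iii) *Convex functions, and suprema of M-convex functions, are M-convex.*

(iv) *If f is M-convex, so is $x\mapsto\mu^{-1}f(\mu x+a)+c$, for $\mu>0$, $a\in\mathbb R^n$, $c\in\mathbb R$.*

The most studied case is $M=\alpha B$. It gives the s-quasiconvex functions of Phu and An [16], also called *α-robustly quasiconvex*. An [1] proved that the strictly s-quasiconvex functions are dense among the s-quasiconvex ones. Barron, Goebel and Jensen [5] studied convexification and, with duality as their motivation, the problem of supporting robustly quasiconvex functions by simpler ones. Their paper is the closest to ours. Sets M that force convexity were considered in [2], [3], [11].

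For $M=\{0\}$, approximation by smooth or convexifiable functions goes back to the work of Kannai [10] and Mas-Colell [14] on convex preferences. Functions with a convex exponential are the r-convex functions of Avriel [4]. Blanc, Parviainen and Rossi [6] used them to join the convex and quasiconvex envelopes of boundary data. With several perturbations there is a new difficulty: $\mathcal C(M)$ is in general stable neither under sums nor under increasing transformations of the values.

We prove two main results.

* **A duality always exists.** Every $f\in\mathcal C(M)$ is a uniform limit on K of polynomials P such that $e^{\lambda(P-p)}$ is convex for all $p\in M$, with λ depending on P but not on p (Theorem 5). This leads to a linear duality with measures as dual variables (Theorem 8).
* **It is finite-dimensional only at the two ends.** If $n\ge2$, a generating family of M-convex functions of finite Vapnik–Chervonenkis dimension exists exactly when M is a singleton or all members of $\mathcal C(M)$ are convex (Theorem 13). The obstruction persists when the generating functions need tolerate only two of the perturbations (Theorem 12).

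To our knowledge both results are new even for a ball. We borrow the sup-convolution of Lasry and Lions [12], Shvedov's device for making a polynomial convex far from the origin [18], and the duality argument of Edwards [9]. The splitting behind (12) is a laminate of order two, familiar from the theory of separate convexity.

## 2. THE CONVEXIFICATION OF M-CONVEX FUNCTIONS

We shall show that a sup-convolution of an M-convex function is convexified by an exponential wherever its slope stays away from M. The first two lemmas make it possible to choose a kernel that keeps the slope away from M.

Call ξ a *supergradient* of f at an interior point z if $f(z+h)\le f(z)+\langle\xi,h\rangle+o(|h|)$. If f is M-convex, $p\in M$, and ξ is a supergradient at z, then

$$
(f-p)(a)<(f-p)(z)\quad\Longrightarrow\quad\langle\xi-p,z-a\rangle\ge0. \tag{1}
$$

Indeed, quasiconvexity gives $(f-p)(z+s(z-a))\ge(f-p)(z)$ for small $s>0$.

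**Lemma 2.** *Let f be continuous and M-convex on a convex body $K'$ with interior U. Then f is a uniform limit on $K'$ of continuous M-convex functions g with the property*

(N) *if $p\in M$ and $g-p$ has a local maximum at $z\in U$, then z minimizes $g-p$ on $K'$.*

*Proof.* We first examine a continuous M-convex g for which (N) fails at some p and z. Put

$$
F=g-p,\quad t=F(z),\quad L=\{x\in U: F(x)<t\},\quad C=\operatorname{int}\{x\in U:F(x)\le t\}.
$$

The sets L and C are open and convex, $\emptyset\ne L\subset C$, and $z\in C\setminus L$. We claim that for every $q\in M\setminus\{p\}$ the linear form $\ell=q-p$ satisfies

$$
L=C\cap\ell^{-1}(\ell(L)). \tag{2}
$$

Otherwise there are $a\in L$ and $x\in C\setminus L$ with $\ell(a)=\ell(x)$. Note that $F(x)=t$. Move a slightly, so that $F(a)-t<\ell(a-x)<0$. For small $s>0$ the point $b=x+s(x-a)$ lies in C. Then $g-q=F-\ell$ is smaller at both a and b than at $x\in[a,b]$, which is impossible. This proves (2).

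*Case 1: M is not contained in a line.* We show that f itself has property (N). If not, the connectedness of C gives a point $x\in C\cap\partial L$. By (2), near x the set L coincides with an open half-space whose normal is $q-p$. This cannot hold for two linearly independent vectors $q-p$.

*Case 2: M lies in a line and has at least two points.* After subtracting a linear form, we have $M=\{s\ell:s\in S\}$ with $\ell\neq0$. On the interval $I=\ell(K')$ define

$$
m(\tau)=\min\{f(x):x\in K',\ \ell(x)=\tau\}.
$$

Compactness gives lower semicontinuity of m. Upper semicontinuity follows by moving a minimizer towards a point of $K'$ where ℓ is largest or smallest. For $s\in S$ the function $m(\tau)-s\tau$ is quasiconvex, since its sublevel sets are the images of those of $f-s\ell$.

The Bernstein operators on I fix affine functions and preserve quasiconvexity. To see the latter on $[0,1]$, note that the successive differences $\Delta_k$ of the sampled values are nonpositive for $k<k_0$ and nonnegative for $k\ge k_0$, for some $k_0$. The derivative of the Bernstein polynomial of degree N has the sign of

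$$
\sum_k\binom{N-1}{k}\Delta_k\Big(\frac{\tau}{1-\tau}\Big)^{k-k_0},
$$

and this is a nondecreasing function of τ.

Thus, for any $\eta>0$, adding a constant to a Bernstein polynomial gives a polynomial β with $m\le\beta\le m+\eta$ such that $\beta\circ\ell$ is M-convex on $K'$. Set $g=\max\{f,\beta\circ\ell\}$. Then $f\le g\le f+\eta$, and the minimum of g on the section $\{\ell=\tau\}$ is $\beta(\tau)$.

Suppose that (N) fails for g and $p=s\ell$. By (2), the set $\ell(C)\setminus\ell(L)$ contains a nondegenerate interval. For τ in this interval, $U\cap\{\ell=\tau\}$ meets C, misses L, and is dense in $K'\cap\{\ell=\tau\}$. Hence $\beta(\tau)-s\tau=t$. Since β is a polynomial, this identity holds on all of I. Then $g-p\ge t$ everywhere, contrary to $L\ne\emptyset$.

*Case 3: M is a singleton.* We may take $M=\{0\}$. Let $x_0$ minimize f and put

$$
g(x)=\max_{0\le s\le1}\{f(x_0+s(x-x_0))+\eta(1-s)\}.
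$$

This function is continuous and quasiconvex, $f\le g\le f+\eta$, and $\min g=f(x_0)+\eta$. If $z\in U$ does not minimize g, the maximum defining $g(z)$ is attained at some $s>0$. For $r>1$ close to 1, the parameter $s/r$ gives $g(x_0+r(z-x_0))>g(z)$. So z is not a local maximum. □

**Lemma 3.** *Let f, $K'$, U be as in Lemma 2, and let c be the largest convex minorant of f. Let $Z\subset U$ be a compact set on which $f>c$. Then every bounded subset of*

$$
V=\{p\in M: p\text{ is a supergradient of }f\text{ at some point of }Z\}
$$

*is finite.*

*Proof.* Suppose that distinct points $p_i\in V$ converge to p. We may assume that the corresponding points $z_i$ converge to $z\in Z$. Since $f(z)>c(z)$, the point z does not minimize $f-p$. So $(f-p)(a)<(f-p)(z)$ for some $a\in U$. By continuity there is a ball E centred at $z-a$ such that

$$
(f-p_j)(z_i-h)<(f-p_j)(z_i)
$$

for all $h\in E$ and all large i, j. By (1), $\langle p_i-p_j,h\rangle\ge0$ on E. Exchanging i and j shows that $p_i-p_j$ is orthogonal to E. Hence $p_i=p_j$, a contradiction. □

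**Lemma 4.** *Let $f\in\mathcal C(M)$ and $\varepsilon>0$. There are $\lambda>0$ and a continuous $g:\mathbb R^n\to\mathbb R$ such that $|g-f|\le\varepsilon$ on K and $e^{\lambda(g-p)}$ is convex on $\mathbb R^n$ for every $p\in M$. Moreover, g agrees with a convex function outside a bounded set.*

*Proof.* We may assume that M is closed and $0\in\operatorname{int}K$. For $\mu>1$ the function $\mu f(x/\mu)$ is M-convex on $\mu K$, and it tends to f uniformly on K as $\mu\to1$. By Lemma 2, we may therefore assume that f is continuous, M-convex and satisfies (N) on a convex body $K'$ whose interior U contains K. Let c be its largest convex minorant on $K'$. It is continuous on U.

*Step 1: the kernel.* Put $\eta=\varepsilon/3$ and $K_r=K+rB$. Choose $0<r\le\eta$ so that $K_{2r}\subset U$, and so that f and c each vary by at most η between points of $K_{2r}$ at distance at most r. Choose $\delta>0$ with $r^2/(2\delta)>r+\eta$.

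Apply Lemma 3 to $Z=\{z\in K_{2r}:f(z)\ge c(z)+\eta\}$. Let $p_1,\dots,p_N$ be the points of V of norm at most $r/\delta+1$. For $\kappa\ge0$ define

$$
H_\kappa(\xi)=\frac\delta2|\xi|^2+\frac\delta N\sum_{j=1}^N\sqrt{\kappa^2+|\xi-p_j|^2},\qquad
\psi_\kappa=H_\kappa^*-H_\kappa^*(0).
$$

Here $H_\kappa^*$ is the Fenchel conjugate, and the sum is omitted if $N=0$.

Since $H_\kappa$ is δ-strongly convex, $\psi_\kappa$ has a $1/\delta$-Lipschitz gradient, and $\xi=\nabla\psi_\kappa(y)$ is equivalent to $y\in\partial H_\kappa(\xi)$. The second term of $H_\kappa$ is δ-Lipschitz. Consequently

$$
|\nabla\psi_\kappa(y)-y/\delta|\le1,\qquad\psi_\kappa(y)\ge\frac{|y|^2}{2\delta}-|y|. \tag{3}
$$

Also $|H_\kappa-H_0|\le\delta\kappa$, so $\psi_\kappa\to\psi_0$ uniformly as $\kappa\to0$.

For $x\in K_r$ put

$$
u_\kappa(x)=\max_{|y|\le r}\{f(x+y)-\psi_\kappa(y)\}. \tag{4}
$$

This function is continuous. By (3) and the choice of δ, we have $f\le u_\kappa\le f+2\eta$, and every maximizer y satisfies $|y|<r$. Hence $\nabla\psi_\kappa(y)$ is a supergradient of f at $x+y$, of norm at most $r/\delta+1$.

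*Step 2: the slopes avoid M.* Let $T_\kappa$ be the compact set of pairs $(x,y)\in K_r\times rB$ such that y is a maximizer in (4) and $x+y\in Z$. We claim that for small $\kappa>0$,

$$
\nabla\psi_\kappa(y)\notin M\quad\text{for all }(x,y)\in T_\kappa. \tag{5}
$$

Any such gradient lying in M is one of the $p_j$. If the claim fails, there are therefore an index j and a sequence $\kappa\to0$ with $(x_\kappa,y_\kappa)\in T_\kappa$, $\nabla\psi_\kappa(y_\kappa)=p_j$ and $x_\kappa\to\bar x$. Then

$$
y_\kappa=\nabla H_\kappa(p_j)\longrightarrow\bar y=\delta p_j+\frac\delta N\sum_{i\ne j}\frac{p_j-p_i}{|p_j-p_i|}.
$$

By uniform convergence, $(\bar x,\bar y)\in T_0$, and in particular $|\bar y|<r$. Now $\partial H_0(p_j)=\bar y+(\delta/N)B$, so $\psi_0$ is affine with slope $p_j$ near $\bar y$. It follows that $f-p_j$ has a local maximum at $\bar x+\bar y$. By (N) this point minimizes $f-p_j$, so $f=c$ there. This contradicts $\bar x+\bar y\in Z$.

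Fix κ as in (5) and drop it from the notation. By compactness there is $\rho>0$ with $\operatorname{dist}(\nabla\psi(y),M)\ge\rho$ for all $(x,y)\in T$.

*Step 3: convexity of the exponential.* Set $g_0=\max\{u,c+3\eta\}$ on $K_r$, so that $f\le g_0\le f+\varepsilon$. Fix $\lambda>1/(\delta\rho^2)$ and let $p\in M$. We show that near each $x\in\operatorname{int}K_r$ the function $e^{\lambda(g_0-p)}$ has an affine minorant touching it at x.

If $g_0(x)=c(x)+3\eta$, this follows from the convexity of $e^{\lambda(c+3\eta-p)}$. Otherwise $g_0(x)=u(x)>c(x)+3\eta$. Let y be a maximizer in (4) and put $z=x+y$, $\xi=\nabla\psi(y)$. Then

$$
f(z)\ge u(x)-\eta\ge c(x)+2\eta\ge c(z)+\eta.
$$

So $(x,y)\in T$ and $|\xi-p|\ge\rho$.

For small h orthogonal to $\xi-p$ we have

$$
f(z+h)\ge f(z)+\langle p,h\rangle. \tag{6}
$$

Otherwise the point $a=z+h+s(\xi-p)$, with $s>0$ small, would violate (1).

Write a small vector b as $h+w$, with h orthogonal and w parallel to $\xi-p$. Use $y-w$ in the maximum defining $u(x+b)$. By (6) and the Lipschitz bound on $\nabla\psi$,

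$$
u(x+b)\ge f(z+h)-\psi(y-w)\ge u(x)+\langle p,h\rangle+\langle\xi,w\rangle-\frac{|w|^2}{2\delta}.
$$

With $t=\langle\xi-p,b\rangle$ we have $|w|\le|t|/\rho$, and therefore

$$
(g_0-p)(x+b)-(g_0-p)(x)\ge t-\frac{t^2}{2\delta\rho^2}. \tag{7}
$$

The choice of λ gives $\exp\big(\lambda(t-t^2/(2\delta\rho^2))\big)\ge1+\lambda t$ for small t. So (7) yields the required minorant.

A continuous function with such local minorants everywhere is convex. Indeed, suppose that it exceeds a chord on some segment, and take the first point where the excess is largest. The local minorant of the excess at this point has slope zero. The excess is then constant nearby, contrary to the choice of the point.

*Step 4: extension.* Let $k(x)=\min g_0+A\operatorname{dist}(x,K)$, with A so large that $k>\max g_0$ outside $K_{r/2}$. Define $g=\max\{g_0,k\}$ on $K_r$ and $g=k$ elsewhere. Then $g=g_0$ on K and $g=k$ outside $K_{r/2}$. Each function $e^{\lambda(g-p)}$, $p\in M$, is locally convex, hence convex. □

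**Theorem 5.** *Let $M\subset\mathbb R^n$ be any nonempty set, $f\in\mathcal C(M)$ and $\varepsilon>0$. There are a polynomial P and numbers $\lambda_0,\sigma>0$ such that $|P-f|\le\varepsilon$ on K and*

$$
e^{\lambda(P-q)}\ \text{ is convex on }\mathbb R^n\quad\text{for all }q\in M+\sigma B\text{ and all }\lambda\ge\lambda_0.
$$

*In particular, P is $(M+\sigma B)$-convex on $\mathbb R^n$.*

*Proof.* Take g and λ from Lemma 4, with accuracy $\varepsilon/3$. Let χ be a nonnegative mollifier of small support and put $G=\lambda^{-1}\log(e^{\lambda g}*\chi)$. Then G is smooth, and we can arrange $|G-g|\le\varepsilon/3$ on K. For $p\in M$ the function

$$
e^{\lambda(G-p)(x)}=\int e^{\lambda(g-p)(x-y)}e^{-\lambda\langle p,y\rangle}\chi(y)\,dy
$$

is convex. Thus, for all x and h,

$$
D^2G(x)[h]+\lambda\langle\nabla G(x)-p,h\rangle^2\ge0. \tag{8}
$$

Mixtures of log-convex functions are log-convex, by Hölder's inequality. Hence there is R such that $K\subset RB$ and $D^2G(x)\ge0$ for $|x|\ge R$.

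Given $\sigma>0$, choose a polynomial $P_0$ that approximates $G+\sigma|x|^2$, together with its gradient and Hessian, within σ on $2RB$. Then $D^2P_0\ge D^2G+\sigma I$ on that ball. Set

$$
P(x)=P_0(x)+\big(|x|/2R\big)^{2k}.
$$

The Hessian of the added term is at least $\frac{k}{2R^2}(|x|/2R)^{2k-2}I$. For large k this dominates $D^2P_0$ on $\{|x|\ge2R\}$. Hence $D^2P(x)>0$ for all $|x|\ge R$. We also take k so large that the added term and its gradient are at most σ on $RB$.

On $RB$ we now have $|P-G|\le C\sigma$ and

$$
|(\nabla P-q)-(\nabla G-p)|\le C\sigma\quad\text{whenever }|q-p|\le\sigma,
$$

with C depending only on R. For $|x|\le R$, $|h|=1$ and $q\in M+\sigma B$, inequality (8) gives

$$
D^2P(x)[h]+2\lambda\langle\nabla P(x)-q,h\rangle^2\ge\sigma-2\lambda C^2\sigma^2.
$$

Choose σ so small that the right side is positive and $C\sigma\le\varepsilon/3$. The left side is then positive for all $x\in\mathbb R^n$, and the theorem follows with $\lambda_0=2\lambda$. □

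**Corollary 6.** *A continuous function on K is M-convex if and only if it is the supremum on K of a family of polynomials that are M-convex on $\mathbb R^n$.*

*Proof.* Use the polynomials $P-\varepsilon$ from Theorem 5. The converse is Proposition 1 (iii). □

**Remark 7.** One may take for M the set of all p such that $f-p$ is quasiconvex, if it is nonempty. So a continuous function on K can be approximated by polynomials without losing any quasiconvex perturbation. The function f itself need not have a convex exponential: $x^3$ is $(-\infty,0]$-convex on $[-1,1]$, but $e^{\lambda x^3}$ is not convex there for any $\lambda>0$. □

## 3. LINEAR DUALITY FOR M-CONVEX FUNCTIONS

For $\lambda>0$ put

$$
\mathcal K_\lambda=\{G\in C(K): e^{-\lambda\langle p,\cdot\rangle}G\text{ is convex for all }p\in M\}.
$$

This set is always a convex cone, whereas $\mathcal C(M)$ need not be convex. For $x\in K$, let $J_\lambda(x)$ be the set of finite nonnegative Borel measures ν on K such that $G(x)\le\int G\,d\nu$ for all $G\in\mathcal K_\lambda$. Denote by $f_M$ the largest M-convex minorant of f on K.

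**Theorem 8.** *For every $f\in C(K)$ and $x\in\operatorname{int}K$,*

$$
f_M(x)=\lim_{\lambda\to\infty}\frac1\lambda\log S_\lambda,
$$

*where*

$$
S_\lambda=\sup\{G(x):G\in\mathcal K_\lambda,\ G\le e^{\lambda f}\}=\min_{\nu\in J_\lambda(x)}\int e^{\lambda f}d\nu. \tag{9}
$$

*Proof.* For $\phi\in C(K)$ let $S(\phi)=\sup\{G(x):G\in\mathcal K_\lambda,\ G\le\phi\}$. This functional takes values in $[-\infty,+\infty)$ and is concave and positively homogeneous. It satisfies $0\le S(\phi)\le\phi(x)$ for $\phi\ge0$. It is therefore continuous at the strictly positive function $\phi_0=e^{\lambda f}$, and has a supergradient $\nu\in C(K)^*$ there.

Homogeneity gives $S(\phi_0)=\nu(\phi_0)$ and $S\le\nu$. Hence ν is nonnegative, and $G(x)\le S(G)\le\nu(G)$ on $\mathcal K_\lambda$. So $\nu\in J_\lambda(x)$. Every member of $J_\lambda(x)$ gives $\phi_0$ an integral at least $S(\phi_0)$. This proves (9).

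The cone $\mathcal K_\lambda$ contains the positive constants and is stable under maxima, so the supremum in (9) may be restricted to positive G. For such G, $\lambda^{-1}\log G$ is an M-convex minorant of f. Thus $\lambda^{-1}\log S_\lambda\le f_M(x)$.

For the opposite bound we first check that $f_M$ is continuous on $\operatorname{int}K$. It is bounded, since $\min f\le f_M\le f$. For $a\in K$ and $0<\mu<1$ put

$$
w_{a,\mu}(y)=\mu^{-1}f_M(\mu y+(1-\mu)a),\qquad y\in K.
$$

This function is M-convex and at most $f+\varepsilon_\mu$, where $\varepsilon_\mu\to0$ as $\mu\to1$, independently of a. So $w_{a,\mu}\le f_M+\varepsilon_\mu$. It follows that $f_M(y')\le f_M(y)+o(1)$ as $\mu\to1$, uniformly for $y'\in y+(1-\mu)(K-y)$. This estimate applies in both directions to sufficiently close points of a compact subset of $\operatorname{int}K$, and continuity follows.

Consequently $w_{x,\mu}-\varepsilon_\mu$ belongs to $\mathcal C(M)$ and lies below f. Its value at x tends to $f_M(x)$. Given $\varepsilon>0$, Theorem 5 now provides a polynomial $P\le f$ on K with $P(x)\ge f_M(x)-\varepsilon$ and $e^{\lambda P}\in\mathcal K_\lambda$ for all large λ. Hence $\liminf\lambda^{-1}\log S_\lambda\ge f_M(x)-\varepsilon$. □

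## 4. THE GENERATORS OF M-CONVEX FUNCTIONS

The dual objects found so far range over infinite-dimensional sets. We now determine when this can be avoided.

**Definition 9.** Let Φ be a family of functions $K\to[-\infty,+\infty]$. A function is *Φ-convex* if it is the pointwise supremum of a subfamily of Φ. We call Φ a *generator* of $\mathcal C(M)$ if its members are M-convex and every $f\in\mathcal C(M)$ is Φ-convex.

The *dimension* of Φ is the Vapnik–Chervonenkis dimension of its epigraphs. It is the supremum of the cardinalities of finite sets $E\subset K\times\mathbb R$ all of whose subsets have the form $E\cap\operatorname{epi}\varphi$, with $\varphi\in\Phi$.

We shall use the Sauer–Shelah lemma [17] in the following form. If Φ has dimension at most $d$, where $d\ge1$, and $k\ge d$, then the epigraphs cut out at most $(ek/d)^d$ subsets of any set of at most k points.

**Example 10.** In Moreau's conjugation [15] with a coupling $c(x,y)$, the functions equal to their biconjugate are the Φ-convex functions for

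$$
\Phi=\{c(\cdot,y)-s:y\in Y,\ s\in\mathbb R\}.
$$

Suppose that $Y\subset\mathbb R^N$ and that c is the restriction of a semialgebraic function, or more generally of a function definable in an o-minimal expansion of the real field. Infinite values are allowed. Then Φ has finite dimension, because every definable family of sets has finite Vapnik–Chervonenkis dimension [8, Chapter 5]. By Wilkie's theorem [19], this covers all couplings built from finitely many arithmetic operations, exponentials, logarithms and case distinctions by inequalities. The same holds for any definable family $\{\varphi(\cdot,y):y\in Y\}$, whether or not it comes from a coupling. □

Consider the following property of M, which should be compared with condition (7) of [3]:

(G) the set $\{(v,\langle p,v\rangle):v\in\mathbb R^n,\ p\in M\}$ is not dense in $\mathbb R^{n+1}$.

**Lemma 11.** *If M is bounded, or if $\mathcal C(M)$ contains a nonconvex function, then M has property* (G).

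*Proof.* The bounded case is clear. A nonconvex $f\in\mathcal C(M)$ violates midpoint convexity at some x, with $x\pm v\in\operatorname{int}K$. For $s=\frac12(f(x+v)-f(x-v))$ we have

$$
f(x+v)-s<f(x),\qquad f(x-v)+s<f(x).
$$

These inequalities persist for $(v',s')$ near $(v,s)$. If $s'=\langle p,v'\rangle$, they contradict the quasiconvexity of $f-p$. □

**Theorem 12.** *Let $n\ge2$, let M have property* (G), *and let $p,q\in M$ be distinct. There is $\theta>0$, depending only on K, M, p and q, with the following property. For every integer $d\ge1$ and every family Φ of $\{p,q\}$-convex functions on K of dimension at most d, there is a polynomial P, M-convex on $\mathbb R^n$, such that*

$$
\sup_K|P-g|\ge\theta^d\quad\text{for every }\Phi\text{-convex }g.
$$

*Proof.* We construct M-convex saddles whose amplitude can be chosen independently at many scales. A minorant that almost touches such a saddle at its centre will have to record all the choices.

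*Step 1: normalization.* Assume $0\in\operatorname{int}K$. Let O be the complement of the closure of the set in (G). It is a nonempty open symmetric cone, so it contains a point $(v,s)$ with $|v|=1$. The vectors ξ with $(v,\langle\xi,v\rangle)\in O$ form a nonempty open set. Since $n\ge2$, one of them lies off the line through p and q. Subtract it from M and from all functions. This does not change the dimension of Φ.

Now p and q are linearly independent and $(v,0)\in O$. Hence there is $\beta>0$ such that $|\langle\zeta,h\rangle|\ge\beta$ for all $\zeta\in M$ and all unit vectors h with $1-\langle h,v\rangle^2\le\beta$. Define

$$
Q(h)=\frac2\beta\big(|h|^2-\langle h,v\rangle^2\big)-|h|^2.
$$

Then $Q(v)=-1$, and

$$
\zeta\in M,\quad|h|=1,\quad|\langle\zeta,h\rangle|<\beta\quad\Longrightarrow\quad Q(h)\ge1. \tag{10}
$$

*Step 2: a four-point inequality.* Since $p^\perp+q^\perp=\mathbb R^n$, we can write $v=v_1-v_2$ with $\langle p,v_1\rangle=\langle q,v_2\rangle=0$. Put $v'=v_1+v_2$. This vector is nonzero, because $\langle p,v\rangle\ne0$. Choose w with $\langle q,w\rangle=1$. For small $r,t>0$ let

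$$
a^\pm=\pm rv'+tw,\qquad b^\pm=\pm rv-tw. \tag{11}
$$

The midpoint of $[a^\pm,b^\pm]$ is $\pm rv_1$. If $\varphi-q$ is quasiconvex, then

$$
\varphi(\pm rv_1)\le\max\{\varphi(a^\pm)-t,\ \varphi(b^\pm)+t\}.
$$

If $\varphi-p$ is quasiconvex, then $\varphi(0)\le\max\{\varphi(rv_1),\varphi(-rv_1)\}$. So every $\varphi\in\Phi$ satisfies

$$
\varphi(0)\le\max\{\varphi(a^+)-t,\ \varphi(a^-)-t,\ \varphi(b^+)+t,\ \varphi(b^-)+t\}. \tag{12}
$$

*Step 3: the saddles.* Put $A=|Q(v')|+1$ and $L=8A$. For $0<\kappa\le1$, call a smooth function $\omega:\mathbb R\to[1,L]$ *admissible* if it is constant near $-\infty$ and $|\omega'|+|\omega''|\le\kappa$. For such ω and $\alpha>0$, the function

$$
f_\omega(x)=\alpha\,\omega(\log|x|)\,Q(x),\qquad f_\omega(0)=0,
$$

is smooth. The gradient and Hessian of $\omega(\log|x|)$ have norms at most $\kappa/|x|$ and $\kappa/|x|^2$. Hence, for unit h with $Q(h)\ge1$,

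$$
D^2f_\omega(x)[h]\ge\alpha(2-C\kappa),
$$

where C depends only on Q. Fix κ with $C\kappa\le1$. Then fix α so small that $|\nabla f_\omega|<\beta$ on K for all admissible ω.

Let $\zeta\in M$. If the derivative of $f_\omega-\zeta$ in a unit direction h vanishes at $x\in K$, then (10) gives $D^2f_\omega(x)[h]>0$. So $f_\omega-\zeta$ has no interior maximum on any segment of K. Therefore $f_\omega\in\mathcal C(M)$.

*Step 4: the scales.* In (11) take $t=4A\alpha r^2$. As $r\to0$,

$$
\frac{\alpha Q(a^\pm)}t\to\frac{Q(v')}{4A}<\frac14,\qquad\frac{\alpha LQ(b^\pm)}t\to-2.
$$

So there are $r_0,c_0>0$ such that, for $r\le r_0$, each of the four points x in (11) lies in K and satisfies $\big|\log|x|-\log r\big|\le c_0$, and

$$
\alpha Q(a^\pm)\le\frac t4,\qquad\alpha LQ(b^\pm)\le-\frac{7t}4. \tag{13}
$$

Let $m=5d$ and $r_j=r_0e^{-jT}$ for $1\le j\le m$. Denote the corresponding quantities by $t_j,a_j^\pm,b_j^\pm$. Fix T large, depending only on L, κ and $c_0$. Then for every $\sigma\in\{1,L\}^m$ there is an admissible ω equal to $\sigma_j$ on $[\log r_j-c_0,\log r_j+c_0]$ for each j. Call the resulting function $f_\sigma$.

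*Step 5: counting.* Put $\varepsilon=t_m/8$, and suppose that every $f_\sigma$ is within ε, uniformly on K, of a Φ-convex function. Then for each σ there is $\varphi_\sigma\in\Phi$ with

$$
\varphi_\sigma\le f_\sigma+\varepsilon,\qquad\varphi_\sigma(0)>-2\varepsilon.
$$

If $\sigma_j=1$, then (13) gives $\varphi_\sigma(a_j^\pm)\le3t_j/8$.

If $\sigma_j=L$, then (13) gives

$$
\varphi_\sigma(b_j^\pm)+t_j\le-5t_j/8<\varphi_\sigma(0).
$$

By (12), at least one of the values $\varphi_\sigma(a_j^\pm)$ then exceeds $3t_j/4$.

Thus $\sigma_j=1$ exactly when both points $(a_j^\pm,t_j/2)$ belong to $\operatorname{epi}\varphi_\sigma$. The epigraphs therefore cut out at least $2^m=32^d$ subsets of a set of at most $2m=10d$ points. The Sauer–Shelah lemma allows at most $(10e)^d<32^d$, a contradiction.

So some $f_\sigma$ is at distance greater than ε from every Φ-convex function. By Theorem 5, there is a polynomial P, M-convex on $\mathbb R^n$, within $\varepsilon/2$ of $f_\sigma$ on K. Finally,

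$$
\varepsilon/2=\tfrac14A\alpha r_0^2e^{-10dT}\ge\theta^d
$$

for a suitable $\theta>0$ independent of d and Φ. □

**Theorem 13.** *Let K be a convex body in $\mathbb R^n$ and let $M\subset\mathbb R^n$ be nonempty. Then $\mathcal C(M)$ has a generator of finite dimension if and only if at least one of the following holds:*

(i) *every function in $\mathcal C(M)$ is convex;*

(ii) *M is a singleton;*

(iii) *$n=1$.*

*Proof.* If all three conditions fail, Lemma 11 and Theorem 12 exclude such a generator.

In case (i), take the affine functions.

In case (ii), with $M=\{p\}$, take the functions equal to $\langle p,x\rangle+s$ on an open half-space and to $-\infty$ elsewhere. If $f\in\mathcal C(M)$ and $s<(f-p)(x_0)$, some open half-space contains $x_0$ and misses the compact convex set $\{f-p\le s\}$. So this classical family is a generator.

In case (iii), fix $f\in\mathcal C(M)$ and $x_0\in K$. Let $M_+$ consist of those $p\in M$ for which $f-p\ge(f-p)(x_0)$ to the right of $x_0$. Define $M_-$ in the same way on the left. Quasiconvexity gives $M=M_+\cup M_-$. Put $\varphi(x_0)=f(x_0)$ and

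$$
\varphi(x)=f(x_0)+(x-x_0)\cdot\begin{cases}\sup M_+,&x>x_0,\\ \inf M_-,&x<x_0,\end{cases}
$$

where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Then $\varphi\le f$. For $p\in M$, the function $\varphi-p$ is monotone on each closed side of $x_0$, and it is nondecreasing on the right or nonincreasing on the left. Hence φ is M-convex, and these functions form a generator.

Each of the three generators is contained in a semialgebraic family restricted to K, so it has finite dimension. □

**Corollary 14.** *Let $n\ge2$ and $0<\beta\le\alpha$. No semialgebraic or o-minimally definable family $\{\varphi(\cdot,y):y\in Y\subset\mathbb R^N\}$ of β-robustly quasiconvex functions on $\mathbb R^n$ has every α-robustly quasiconvex polynomial among its suprema.*

*Proof.* Restrict the family to $K=B$. By Example 10 it has finite dimension. Apply Lemma 11 and Theorem 12 with $M=\alpha B$ and two distinct points of $\beta B$. □

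**Remark 15.** Counting parameters without any condition on the parametrization would give no obstruction. By Theorem 5 and the separability of $C(K)$, countably many polynomials generate $\mathcal C(M)$, and they can be indexed by a single integer. Outside the three cases of Theorem 13, however, their degrees are necessarily unbounded. □
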